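# The Cost of Overlap: Tight Lower Bounds for Exact Adaptive Allocation of Independent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hong and Prasanna gave a decentralized adaptive algorithm that maximizes the throughput of equal-sized independent tasks when communication does not slow down computation. They left open the case in which it does. We show that, for exact optimization in that case, no algorithm is asymptotically faster in the worst case than reporting every change and solving the problem centrally. On sparse networks of diameter at most four, adapting to $k \le |V|$ simultaneous parameter changes takes $\Theta(k)$ rounds, even with randomization and with overlap costs below any fixed positive constant. Without overlap costs, the same networks can be optimized in $O(1)$ rounds. The result holds in two models. In the first, a message is an exact real number, and the nodes perform arithmetic operations and comparisons whose number is bounded independently of the new parameter values. In the second, parameters and messages have $O(\log |V|)$ bits and local computation is unrestricted. There the lower bound holds even for deciding whether a fixed throughput is attainable. Both lower bounds also apply to exact generalized maximum flow.

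**Index Terms**—Task allocation, overlap cost, generalized network flow, decentralized algorithm, lower bound, algebraic communication complexity.

## 1 INTRODUCTION

Many applications of heterogeneous computing consist of a large number of independent tasks of equal size, whose data is initially held by one root node. Each of the other nodes computes some of the tasks that reach it and forwards the others. Bandwidths and computation powers vary over time, so the rates that maximize the throughput have to be recomputed repeatedly.

Hong and Prasanna [14] reduced this problem to maximum flow. Their Relaxed Incremental Push-Relabel (RIPR) algorithm restores an exact optimum after parameter changes without collecting the parameters at a coordinator. It computes with real numbers, and its operation count is bounded independently of their values. The reduction assumes that a node computes at full speed while it communicates. Measurements indicate instead that computation slows down almost linearly in the communication rate [15]. Section 8 of [14] formulates the problem with this overlap cost and asks for a distributed solution.

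In this paper, we determine how many communication rounds an exact solution requires. If $k$ parameters change in a network of diameter $D$, the new values can be broadcast in $O(k+D)$ rounds, after which any node can solve the linear program alone. We prove that this is optimal in the worst case for $k \le |V|$. The hard networks have $O(|V|)$ links and diameter at most four, and without overlap costs they can be optimized in $O(1)$ rounds. Thus an arbitrarily small overlap cost raises their complexity from constant to linear.

A lower bound on bits alone would not address algorithms such as RIPR, which exchange real numbers at unit cost. Our main result therefore allows messages of infinite precision. The hard network consists of two parts joined by three links, and we show that $\Omega(k)$ real numbers must cross those links. A second construction gives the same round bound in the standard CONGEST model, for a question with a one-bit answer. Both results concern exact optimization, and neither excludes fast approximation.

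Section 2 reviews earlier work. Section 3 defines the problem and gives the upper bounds. Section 4 embeds lossy network flows in task allocation. Sections 5 and 6 present the two lower bounds, and Section 7 discusses their scope. The longer proofs are in the appendices.

## 2 RELATED WORK

Throughput maximization on general graphs is formulated as a linear program in [4] and solved in a decentralized way in [14]. We relate the version with overlap costs to generalized flow, in which an arc delivers only a fraction of the flow that enters it. Generalized maximum flow has a centralized strongly polynomial algorithm [19], so the difficulty of our instances lies in communication.

For maximum flow and minimum cost flow with polynomially bounded data, the best CONGEST lower bound that we know is $\tilde\Omega(\sqrt{|V|}+D)$; see [6], [7]. Minimum cost flow can be solved in $|V|^{1/2+o(1)}D$ rounds on networks of bounded treewidth [7]. Our CONGEST instances have bounded treewidth and diameter, yet require $\Omega(|V|)$ rounds. To our knowledge, this is the first linear lower bound for a single-commodity flow problem on networks of constant diameter.

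Batches of parameter changes are studied in [9]. That paper gives the universal $O(k+D)$ upper bound, and lower bounds of $\Omega(k/\log^2 k)$ for spanning tree and distance problems in suitable ranges of $k$. Our bounds match the universal upper bound up to a constant factor.

Communication with real-valued messages was studied by Abelson [1] and later in [5], [11], [16]. Abelson's method bounds the number of messages by the rank of a matrix of mixed second derivatives. It gives nothing here, because the optimal throughput is piecewise linear in the capacities. We use an adversary argument based on valuations and derivations instead. The communication lower bounds for linear programming in [3], [20] count bits and concern general constraints.

Two of our ingredients are adapted from earlier work. The network in Section 5 is a variant of Zadeh's construction [21], in the recursive form of Disser and Skutella [8]. We add a free capacity at each level and replace costs by gains, following the correspondence in [18]. Section 6 rests on the hardness of deciding whether a point lies in a half-plane, which is due to Hatami, Hosseini, and Lovett [13] and to Ahmed, Cheung, Hatami, and Sareen [2]. We need that statement for an arbitrary set of slopes, and we include a proof.

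## 3 SYSTEM MODEL

The system is a directed graph $G(V,E)$ with root $s$. Link $(u,v)$ has capacity $c_{uv}>0$ and carries $f(u,v)$ tasks per unit of time. Node $u$ has computation power $w_u>0$, interface limits $c_u^{in},c_u^{out}>0$, and impact factors $\alpha_u,\beta_u\ge 0$. We write $\mathrm{in}(u)$ and $\mathrm{out}(u)$ for the total rates into and out of $u$. The problem posed in [14, Section 8] is the following.

**Overlap Problem.**

*Maximize:* $w_s+\mathrm{out}(s)-\mathrm{in}(s)$

*Subject to:*

1. $0\le f(u,v)\le c_{uv}$ for $(u,v)\in E$,
2. $\mathrm{in}(u)\le c_u^{in}$ and $\mathrm{out}(u)\le c_u^{out}$ for $u\in V$,
3. $0\le \mathrm{in}(u)-\mathrm{out}(u)\le w_u-\alpha_u\mathrm{in}(u)-\beta_u\mathrm{out}(u)$ for $u\ne s$.

We denote the optimal throughput by $T$. The case $\alpha=\beta=0$ is the *Base Problem* of [14]. The root can compute $T$ from the optimal rates on its own links. Hence a lower bound for computing $T$ is also a lower bound for finding an optimal allocation.

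The topology and the old parameter values are known to all nodes, and arbitrary preprocessing is allowed. Then at most $k$ parameters change. Every node is told that a change has occurred, but it sees new values only for itself and its incident links. In each subsequent round, one control word is sent in each direction of each link. Allowing a constant number of words affects only constant factors. We consider two models.

- **Arithmetic model.** Parameters and words are real numbers. A node may use real constants, the operations $+,-,\times,\div$, sign tests, and coin flips. The number of steps is bounded by a quantity that does not depend on the new parameter values. This bound may be arbitrarily large.
- **Bit model (CONGEST).** Words have $O(\log|V|)$ bits. Capacities, interface limits, and powers are integers of $O(\log|V|)$ bits, and impact factors are ratios of such integers. Local computation and randomization are unrestricted.

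We call $G$ a *two-hub graph* if $V$ is partitioned into sides $V_1\ni s$ and $V_2$ such that:

- side $j$ has a hub $h_j$ adjacent to all other nodes of that side;
- every node other than a hub has at most six incident links;
- at most three links join the two sides, and one of them is $(s,h_2)$.

Such a graph has $O(|V|)$ links and diameter at most four.

**Theorem 1.** *In both models, an optimal allocation can be found deterministically*

*(a) in $O(k+D)$ rounds for the Overlap Problem on any connected graph of diameter $D$, and*

*(b) in $O(1)$ rounds for the Base Problem on a two-hub graph, for any $k$.*

**Proof.** Part (a) is the universal algorithm of [9]. The changes are broadcast by pipelining on a breadth-first tree, and all nodes solve the linear program by the same deterministic rule.

For (b), each hub learns the parameters of its side in $O(1)$ rounds. By [14, Theorem 1], the Base Problem is an ordinary maximum flow problem in which every node is split into three and joined to a common sink. The part of that network formed by $V_2$ and the crossing links has at most four terminals, namely the sink and the outer end of each crossing link.

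By Gale's theorem [10] (see also [12]), net supplies at these terminals with sum zero can be routed if and only if the supply of each subset of terminals is at most the minimum capacity of a cut separating it from the other terminals. Integral data admit an integral routing. Hub $h_2$ sends these at most 14 cut values to $h_1$. Hub $h_1$ optimizes its own side subject to them, choosing an integral optimum in the bit model, and returns the terminal supplies. Hub $h_2$ routes these supplies. Finally, each hub tells the nodes on its side their rates. □

## 4 LOSSY FLOWS AS TASK ALLOCATION PROBLEMS

A *lossy network* has a sink $s$ with no outgoing arcs and a supply $d_u\ge0$ at each node $u\ne s$. Arc $e$ has capacity $c_e>0$ and gain $\gamma_e\in(0,1]$. A flow $\phi$ satisfies $0\le\phi_e\le c_e$ and

$$\sum_{e\text{ leaving }u}\phi_e\le d_u+\sum_{e\text{ entering }u}\gamma_e\phi_e\qquad(u\ne s).\tag{1}$$

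Its value is $\sum_{e\text{ entering }s}\gamma_e\phi_e$. By linear programming duality, the maximum value is

$$\mathrm{val}=\min_{y\ge0,\ y_s=1}\ \sum_{u\ne s}d_uy_u+\sum_{e=(u,v)}c_e\max(0,\gamma_ey_v-y_u).\tag{2}$$

We use two consequences of (2). First, replacing each $y_u$ by $\min(y_u,1)$ increases no term. Raising the supplies by a total of $\lambda$ therefore raises val by at most $\lambda$. Second, $\phi$ and $y$ are both optimal if (1) is tight everywhere, every arc with $\gamma_ey_v>y_u$ is full, and every arc with $\gamma_ey_v<y_u$ is empty.

The following transformation treats the lossy flow as a stream of requests, with tasks traveling in the opposite direction. Let $W\ge\sum_ec_e$, and assign each node and arc to side 1 or side 2, with $s$ on side 1.

**Graph Transformation:**

1. Keep all nodes. Make $s$ the root, with $w_s=W$, and set $w_u=W+d_u$ for $u\ne s$.
2. Replace each arc $e=(u,v)$ by a relay node $r_e$ on the side of $e$, with power $W$ and $\beta_{r_e}=1-\gamma_e$. Add links $(v,r_e)$ and $(r_e,u)$ of capacity $c_e$.
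3. Add hubs $h_1,h_2$ of power $W$ and links $(s,h_1),(s,h_2)$ of capacity $|V|W$. Add a *feeder* link of capacity $W$ from $h_j$ to each other node of side $j$ except $s$.
4. Set all remaining impact factors to zero and all interface limits to $2|V|W$.

Here $V$ is the node set of the resulting system. It can be enlarged to any size by first adding isolated nodes without supply.

**Theorem 2.** *The transformed system has optimal throughput $T=|V|W+\mathrm{val}$.*

**Proof.** Let $\phi$ be a flow. For $e=(u,v)$, set $f(r_e,u)=\phi_e$ and $f(v,r_e)=\gamma_e\phi_e$. Fill all feeders, and let each hub receive $W$ more than it forwards. Relay $r_e$ keeps $W-(1-\gamma_e)\phi_e\ge0$ tasks, which is exactly its remaining power. By (1) and the choice of $W$, an original node $u\neq s$ keeps between $0$ and $W+d_u$ tasks. The allocation is feasible, and its throughput is $|V|W$ plus the value of $\phi$.

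Conversely, let $f$ be feasible. Let $\lambda_x$ be the unused capacity of the feeder into $x$, and put $\lambda=\sum_x\lambda_x$ and $\phi_e=f(r_e,u)$ for $e=(u,v)$. Condition 3 at $r_e$ gives

$$f(v,r_e)\le\gamma_e\phi_e+\lambda_{r_e}.$$

Condition 3 at $u$ then gives (1), with $d_u$ raised by $\lambda_u+\sum_{e\text{ entering }u}\lambda_{r_e}$. By the first consequence of (2), and the displayed inequality for the arcs entering $s$, the root sends at most $\mathrm{val}+\lambda$ to relays. Condition 3 at the hubs shows that it sends at most $(|V|-1)W-\lambda$ to the hubs. Adding $w_s=W$ completes the proof. □

## 5 LOWER BOUND FOR REAL-VALUED MESSAGES

Throughout the rest of the paper, $\eta\in(0,1)$ is an arbitrary fixed bound on the impact factors.

### 5.1 The Hard Networks

Let $n$ be even. Choose $q\in(0,1)$ with $q^{2^n}\ge1-\eta$, and say that an arc has *length* $\ell$ if its gain is $q^\ell$. Put $H_i=2^{n+1-i}$ and $q_i=q^{H_i}$.

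We define networks $\mathcal Z_{n+1},\dots,\mathcal Z_1$ that depend on nonnegative numbers $\varepsilon_1,\dots,\varepsilon_{n+1}$. Network $\mathcal Z_i$ has an entry $a_i$ and an exit $b_i$. Network $\mathcal Z_{n+1}$ is one arc $(a_{n+1},b_{n+1})$ of length 1 and capacity $\varepsilon_{n+1}$. Define

$$A_{n+1}=\varepsilon_{n+1},\qquad A_i=A_{i+1}+B_{i+1}/q_i+\varepsilon_i\ \ (i\le n),\qquad B_i=q_iA_i\ \ (i\le n+1).$$

For $i\le n$, network $\mathcal Z_i$ consists of $\mathcal Z_{i+1}$ and the five arcs below. The last two columns are used in the proof of Lemma 1.

| Arc | Length | Capacity | Flow if $\sigma_i=0$ | Flow if $\sigma_i=1$ |
|---|---|---|---|---|
| $(a_i,a_{i+1})$ | $0$ | $A_{i+1}$ | $\mu_{i+1}$ | $A_{i+1}$ |
| $(b_{i+1},b_i)$ | $0$ | $B_{i+1}$ | $\nu_{i+1}$ | $B_{i+1}$ |
| $(a_i,b_{i+1})$ | $H_i$ | $B_{i+1}/q_i$ | $0$ | $(B_{i+1}-\nu_{i+1})/q_i$ |
| $(a_{i+1},b_i)$ | $H_i$ | $A_{i+1}$ | $0$ | $A_{i+1}-\mu_{i+1}$ |
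| $(a_i,b_i)$ | $H_i$ | $\varepsilon_i$ | $0$ | $\varepsilon_i$ |

Let $I_1$ and $I_2$ be the sets of odd and even indices in $\{1,\dots,n+1\}$. Side $j$ receives a copy of $\mathcal Z_1$ in which $\varepsilon_i$ is replaced by zero for $i\notin I_j$. Arcs whose capacity is identically zero are deleted.

Side 1 also receives the sink $s$, a node $o$ with supply $\xi$, and four arcs of length 0 and capacity 1. Two of these lead from $o$ to the entries of the copies, and two lead from the exits to $s$. All other supplies are zero. We take the $\varepsilon_i$ positive and so small that the copies have total capacity at most 1, and we apply the transformation with $W=5$.

The result is a two-hub graph with at most $14n+14$ nodes, $\alpha=0$, and $\beta\le\eta$. At most $20n+5$ parameters depend on $(\varepsilon,\xi)$. Those on side 1 depend only on $\xi$ and $(\varepsilon_i)_{i\in I_1}$, and those on side 2 only on $(\varepsilon_i)_{i\in I_2}$. The three crossing links have fixed capacities.

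**Lemma 1.** *Let $\varepsilon_{n+2}$ be an additional variable. For each $\sigma\in\{0,1\}^n$, there are a linear form $\xi_\sigma=\sum_{i=1}^{n+2}\kappa_i(\sigma)\varepsilon_i$ and an affine function $T_\sigma(\varepsilon_1,\dots,\varepsilon_{n+1},\xi)$ with the following properties.*

*(a) For $i\le n$, the coefficient $\kappa_i(\sigma)$ depends only on $\sigma_1,\dots,\sigma_i$ and changes when $\sigma_i$ is flipped. Moreover, $\kappa_{n+2}(\sigma)\ne0$.*

*(b) If $0\le\varepsilon_{n+2}\le\varepsilon_{n+1}$ and $\xi=\xi_\sigma$, then $\xi\ge0$ and $T=T_\sigma$.*

*(c) The $2^n$ functions $T_\sigma$ are distinct.*

**Proof.** We construct a flow in $\mathcal Z_i$ that is conserved at its inner nodes, together with node potentials $\pi$. The *tension* of arc $(u,v)$ is $\pi(u)-\pi(v)$. An arc will be full if its tension exceeds its length, and empty if its tension is less than its length. For $y_u=q^{\pi(u)}$, these are the optimality conditions of Section 4.

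Let $\mu_i$ be the flow leaving $a_i$, let $\nu_i$ be the flow arriving at $b_i$, and let $\tau_i=\pi(a_i)-\pi(b_i)$. We maintain

$$0\le\mu_i\le A_i,\qquad0\le\nu_i\le B_i,\qquad0<\tau_i<2H_i.$$

In $\mathcal Z_{n+1}$, we take $(\mu_{n+1},\nu_{n+1},\tau_{n+1})=(\varepsilon_{n+2},q\varepsilon_{n+2},1)$. For $i\le n$, we use the flows in the table. They respect the capacities and are conserved at $a_{i+1}$ and $b_{i+1}$.

- If $\sigma_i=0$, set $\pi(a_i)=\pi(a_{i+1})$ and $\pi(b_i)=\pi(b_{i+1})$. The first two arcs have tension 0. The other three are empty and have tension $\tau_{i+1}<H_i$. We obtain
$$(\mu_i,\nu_i,\tau_i)=(\mu_{i+1},\nu_{i+1},\tau_{i+1}).\tag{3}$$
- If $\sigma_i=1$, set $\pi(a_i)=\pi(b_{i+1})+H_i$ and $\pi(b_i)=\pi(a_{i+1})-H_i$. The first two arcs are full and have tension $H_i-\tau_{i+1}>0$. The next two have tension $H_i$. The last is full and has tension $2H_i-\tau_{i+1}>H_i$. We obtain
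$$(\mu_i,\nu_i,\tau_i)=(A_i-\nu_{i+1}/q_i,\ B_i-q_i\mu_{i+1},\ 2H_i-\tau_{i+1}).\tag{4}$$

Both cases preserve the stated ranges. Define $\xi_\sigma=\mu_1$.

For $l\le n$, the coefficients of $\varepsilon_l$ in $(\mu_l,\nu_l)$ are $(\sigma_l,q_l\sigma_l)$. At each level $i<l$, equations (3) and (4) either preserve this pair or swap its entries and apply an invertible affine map to each. These maps do not involve $\sigma_{i+1},\dots,\sigma_n$. The coefficients of $\varepsilon_{n+2}$ start as $(1,q)$ and are only swapped and multiplied by nonzero numbers. This proves (a).

The flows are linear in $\varepsilon$, and the potentials do not depend on $\varepsilon$. Use the construction in both copies, with $\varepsilon_{n+2}$ replaced by zero on side 2. The two entry flows add up to $\xi_\sigma$. Shift the potentials so that $\pi(b_1)=\pi(s)=0$, and set $\pi(o)=\tau_1$. The four unit arcs then have tension zero, and the resulting flow is optimal. By (2) and Theorem 2,

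$$T=|V|W+q^{\tau_1}\xi+(\text{a linear form in }\varepsilon_1,\dots,\varepsilon_{n+1}\text{ determined by }\sigma).$$

We take the right-hand side as $T_\sigma$, which proves (b).

Finally, $\sigma_i=1$ exactly when $\tau_i>H_i$, and $\tau_i$ then determines $\tau_{i+1}$. Thus $\tau_1$ determines $\sigma$, which proves (c). □

### 5.2 The Lower Bound

**Theorem 3.** *For all sufficiently large $k$ and every $|V|\ge k$, there is a two-hub system on $|V|$ nodes, with $\alpha=0$ and $\beta\le\eta$, that has the following property. In the arithmetic model, any algorithm with which the root outputs $T$ with probability at least $2/3$, after every change of at most $k$ link capacities and computation powers, requires $\Omega(k)$ rounds.*

The proof is given in Appendix A. Its idea is to take $\varepsilon_1\gg\varepsilon_2\gg\cdots$, so that the bits of $\sigma$ act as the digits of $\xi_\sigma$. To read a digit, a node must cancel the contributions of the earlier digits, and these belong alternately to the two sides. The difficulty is that a message may be any rational function of what its sender knows, and it may become useful long after it was sent. We show that each message nevertheless uncovers only a constant number of digits, amortized and in expectation.

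## 6 LOWER BOUND FOR SHORT MESSAGES

The exact value of $T$ can be much longer than a word. To obtain a bound that does not come from the length of the output, we ask only whether a fixed target can be met.

**Theorem 4.** *For all sufficiently large $k$ and every $|V|\ge k$, there are a two-hub system on $|V|$ nodes and an integer $T_0\le|V|^{O(1)}$ with the following property. In the bit model, any algorithm with which the root decides whether $T\ge T_0$ with probability at least $2/3$, after every change of at most $k$ computation powers and impact factors, requires $\Omega(k)$ rounds. This holds even if $\alpha=0$ and $\beta\le\eta$ at all times.*

We use the following variant of the half-plane bounds in [2], [13]. It is proved in Appendix B.

**Lemma 2.** *Let $P\ge4$ be an integer, and let $\mathcal S$ be a set of $N\ge1$ integers in $[1,P]$. One party holds $a\in\mathcal S$ and an integer $0\le b\le2P^4$. The other holds integers $0\le x\le P^3$ and $|y|\le4P^4$. Deciding whether $ax+b\ge y$ with probability at least $2/3$ requires at least $\frac12\log_2N-4$ bits, including the announced answer.*

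**Proof of Theorem 4.** Put $n=\lfloor(k-9)/32\rfloor$, $M=|V|^3$, $P=M^n$, and $g=1-1/M$. All arcs of the lossy network have capacity $3M^2$.

We first show that every multiple $v$ of $P^{-5}=M^{-5n}$ in $[M^2,3M^2]$ can be written as

$$v=\sum_{i=0}^{5n}d_ig^i,$$

with integers $0\le d_0\le3M^2$ and $0\le d_i<M$ for $i\ge1$. Process $i=5n,\dots,1$. The current remainder is a multiple of $M^{-i}$, and $(M-1)^i$ is coprime to $M$. Hence subtracting $d_ig^i$ for a suitable $0\le d_i<M$ leaves a multiple of $M^{-(i-1)}$. The total subtracted is at most $(M-1)^2$, so the final remainder $d_0$ is an integer in the required range.

Consider a path of $5n+1$ nodes with supplies $d_{5n},\dots,d_0$, joined by arcs of gain $g$ and followed by an exit arc of gain 1. It delivers at most $v$, and it can deliver exactly $v$ within the capacities. We call it a *generator* for $v$.

By the prime number theorem, $[(1-\eta)M,M]$ contains at least $|V|^2$ primes when $|V|$ is large. Let $\mathcal S$ be the set of products of $n$ distinct such primes. Then

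$$N=|\mathcal S|\ge\binom{|V|^2}{n}\ge|V|^n.$$

Given an input of Lemma 2, place generators for

$$v_1=M^2+x/P^4\qquad\text{and}\qquad v_2=M^2+1-y/P^5$$

on side 2. On side 1, place the sink, a generator for

$$v_3=2M^2-aM^2/P+b/P^5,$$

and a path of $n$ arcs that ends at the sink. The gains on this path are $p/M$ for the prime factors $p$ of $a$, and its nodes have no supply. The first generator feeds the start of the path. The other two feed the sink directly. Each node other than the sink has one outgoing arc, and no capacity restricts the flow. Therefore

$$\mathrm{val}=\frac aPv_1+v_2+v_3=3M^2+1+\frac{ax+b-y}{P^5}.$$

Apply the transformation with $W$ equal to the total capacity. It gives a two-hub graph with $32n+9$ nodes, which we pad to $|V|$ nodes. All parameters have $O(\log|V|)$ bits, and $\beta\le\eta$. Only $16n+3$ parameters depend on the input, and we take any one input as the old state. By Theorem 2, with $T_0=|V|W+3M^2+1$,

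$$T\ge T_0\iff ax+b\ge y.$$

The two parties can each simulate one side by exchanging $O(\log|V|)$ bits per round. Lemma 2 requires at least $\frac n2\log_2|V|-4$ bits, so $\Omega(n)=\Omega(k)$ rounds are necessary. □

## 7 DISCUSSION

For exact optimization on two-hub graphs, Theorems 1, 3, and 4 give the following worst-case round complexities in both models.

| Problem | After $k\le\lvert V\rvert$ changes | After arbitrary changes |
|---|---|---|
| Base Problem | $O(1)$ | $O(1)$ |
| Overlap Problem | $\Theta(k)$ | $\Theta(\lvert V\rvert)$ |

An exact extension of RIPR to overlap costs might still save memory or local work. In these models and for $k\le|V|$, it cannot save more than a constant factor in worst-case rounds over a central coordinator. Notifying the root of a change, as RIPR does, is already free in our setting.

The same lower bounds hold for generalized maximum flow when the lossy network is itself the communication network. Add two hubs without supply, with arcs from each hub to the other nodes of its side and from $h_2$ to the sink. These arcs carry no flow, the diameter is at most four, and three arcs cross between the sides. Both proofs then apply with val in place of $T$.

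Exactness is essential to the proofs. Theorem 3 uses widely separated capacities, which are chosen after the algorithm is fixed. In Theorem 4, the difference between $T$ and $T_0$ is exponentially small in $k\log|V|$. Thus the results are consistent with fast protocols that achieve nearly optimal throughput. We also leave open whether dense networks can require a superlinear number of rounds when $k$ is much larger than $|V|$.

## APPENDIX A

This appendix proves Theorem 3. Use the network of Section 5.1, padded to $|V|$ nodes, where $n$ is the largest even integer with $20n+14\le k$. Any fixed member of the family serves as the old state. Consider an algorithm that takes $R$ rounds. Then $m=6R$ words cross between the sides. We order them by time and break ties arbitrarily.

**Magnitudes.** Order the monomials $\varepsilon^{\mathbf a}=\prod_{i=1}^{n+2}\varepsilon_i^{a_i}$, for $\mathbf a\in\mathbb Q^{n+2}$, by declaring $\varepsilon^{\mathbf a}<\varepsilon^{\mathbf b}$ if the last nonzero coordinate of $\mathbf a-\mathbf b$ is positive. Thus $\varepsilon_{i+1}$ is smaller than every power of $\varepsilon_i$.

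Let $\mathbb K$ be the field of Hahn series in these monomials with complex coefficients. These are the formal sums in which every nonempty set of occurring monomials has a largest member. A Hahn field with algebraically closed coefficients and a divisible exponent group is algebraically closed [17], so $\mathbb K$ is algebraically closed.

The *magnitude* $|z|$ of a series is its largest monomial, with $|0|=0$. We have $|zz'|=|z||z'|$ and $|z+z'|\le\max(|z|,|z'|)$. The termwise derivations $\theta_i=\varepsilon_i\,\partial/\partial\varepsilon_i$ satisfy

$$|\theta_iz|\le|z|.\tag{5}$$

We extend them to $\mathbb K(\xi)$ by setting $\theta_i\xi=0$.

**Symbolic runs.** Let $F=\mathbb R(\varepsilon_1,\dots,\varepsilon_{n+1},\xi)$. We view its elements as rational functions of $\xi$ over $\mathbb K$. Since $\xi_\sigma$ involves $\varepsilon_{n+2}$, the series $g(\xi_\sigma)$ is defined and nonzero for every nonzero $g\in F$. Its leading coefficient is real, and we call the sign of that coefficient the *$\sigma$-sign* of $g$.

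For fixed coin flips, the *symbolic run on $\sigma$* executes the algorithm in $F$ and answers each sign test by the $\sigma$-sign. Let $Q_\sigma\in F$ be its output.

**Lemma 3.** *The coin flips can be fixed so that $Q_\sigma=T_\sigma$ for at least two thirds of all $\sigma$.*

**Proof.** The number of steps is bounded. Hence only finitely many elements of $F$ occur in all symbolic runs, over all $\sigma$ and all coin flips. Include the differences $Q_\sigma-T_\sigma$ among them. Substituting each $\xi_\sigma$ into their numerators and denominators gives finitely many real polynomials in $\varepsilon_1,\dots,\varepsilon_{n+2}$.

Choose positive real values for $\varepsilon_1,\dots,\varepsilon_{n+2}$ in this order, each sufficiently small given its predecessors. Then every nonzero polynomial in the collection has the sign of its leading coefficient. This follows by induction on the number of variables, after factoring out the lowest power of the last variable.

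On the real input with $\xi=\xi_\sigma$, the algorithm now follows the symbolic run on $\sigma$. By Lemma 1(b), its answer is correct only if $Q_\sigma=T_\sigma$ in $F$. It succeeds with probability at least $2/3$ on each of these $2^n$ inputs, so averaging over the coin flips proves the lemma. □

Fix such coin flips. At a given moment of a symbolic run, let $K_j\subseteq F$ be the field generated over $\mathbb R$ by the inputs of side $j$ and all words that have crossed so far. The inputs of side 1 are $\xi$ and $(\varepsilon_i)_{i\in I_1}$, and those of side 2 are $(\varepsilon_i)_{i\in I_2}$. Every value computed on side $j$ belongs to $K_j$. Sending a word does not enlarge the sender's field.

For a bit string $p$ of length $i\le n$, Lemma 1(a) allows us to define

$$\zeta_p=\sum_{l\le i}\kappa_l(p)\varepsilon_l,\qquad\Delta_p=\{z\in\mathbb K:|z-\zeta_p|<\varepsilon_i\},$$

where $\varepsilon_0=1$. The discs $\Delta_{p0}$ and $\Delta_{p1}$ lie in $\Delta_p$, and $\xi_\sigma\in\Delta_p$ whenever $\sigma$ extends $p$.

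A subfield of $F$ is *blind at $p$* if none of its nonzero elements has a zero or a pole in $\Delta_p$. It is then blind at every extension of $p$.

**Lemma 4.** *If $K$ is blind at $p$ and $0\ne g\in K$, then the leading term of $g(z)$ is the same for all $z\in\Delta_p$.*

**Proof.** Factor $g$ as a constant of $\mathbb K$ times integer powers of terms $\xi-z_0$ with $z_0\notin\Delta_p$. If $p$ has length $i$ and $z,z'\in\Delta_p$, then $|z-z'|<\varepsilon_i\le|z-z_0|$. Hence $z-z_0$ and $z'-z_0$ have the same leading term. □

In particular, sign tests in a field that is blind at $p$ cannot distinguish between extensions of $p$.

**The equations of a side.** When side $j$ sends a word, write it as a rational expression $\Gamma$ in the inputs of that side and the earlier words, with nonzero denominator. Let $\Gamma_l\in K_j$ be the partial derivative of this expression with respect to $\varepsilon_l$, with the earlier words held fixed. We associate with the word the linear equation

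$$\sum_{l\in I_j}\varepsilon_l\Gamma_l\,\omega_l=0$$

in unknowns $(\omega_l)_{l\in I_j}$.

Suppose that $\omega\in K_j^{I_j}$ solves all current equations of side $j$, and put $\partial=\sum_{l\in I_j}\omega_l\theta_l$. This derivation vanishes on $\xi$ and on the inputs of the other side. By induction and the chain rule, it also vanishes on every word that has crossed. For a word of side $j$, this is the associated equation. A word of the other side is an expression in quantities on which $\partial$ already vanishes. Therefore

$$\partial g=0\quad\text{for all }g\in K_{3-j}.\tag{6}$$

In the run on $\sigma$, we measure $g\in F$ by the magnitude $|g(\xi_\sigma)|$. An index $i\in I_j$ is *exposed* if, in some $K_j$-linear combination of the equations of side $j$, the coefficient of $\omega_i$ has strictly larger magnitude than every other coefficient. An exposed index stays exposed. If $K_j$ is blind at $p$, then by Lemma 4 the exposed indices of side $j$ are the same for all extensions of $p$.

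**Lemma 5.** *The number of exposed indices in $I_j$ is at most the number of words sent across by side $j$. If $i\in I_j$ is not exposed, then the equations of side $j$ have a solution over $K_j$ with $\omega_i=1$ and $|\omega_l|\le1$ for all $l$.*

**Proof.** Choose a witnessing combination for each exposed index, and restrict these rows to the exposed columns. In the determinant of this square matrix, the diagonal product has strictly larger magnitude than every other term. The rows are therefore independent, which proves the first claim.

For the second claim, take a basis of the row space and a set $\Pi$ of columns whose maximal minor has the largest magnitude. If the row space is zero, let $\Pi$ be empty. By Cramer's rule, the system is equivalent to

$$\omega_u+\sum_{l\notin\Pi}\lambda_{ul}\omega_l=0\quad(u\in\Pi),\qquad\text{with }|\lambda_{ul}|\le1.$$

For $l\notin\Pi$, let $\omega^{(l)}$ be the solution whose free coordinate $l$ is 1 and whose other free coordinates are 0. All its entries have magnitude at most 1. If $i\notin\Pi$, use $\omega^{(i)}$. If $i\in\Pi$, then $|\lambda_{il}|=1$ for some $l\notin\Pi$, because $i$ is not exposed. In that case, use $-\omega^{(l)}/\lambda_{il}$. □

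**Lemma 6.** *Let $p$ have length $i-1<n$. If $K_j$ is blind at $p$ and $i\in I_j$ is not exposed, then $K_{3-j}$ is blind at $p0$ or at $p1$.*

**Proof.** Take $\omega$ from Lemma 5 and let $\partial$ be the corresponding derivation. Since $K_j$ is blind, each $\omega_l$ has no pole in $\Delta_p$ and has magnitude at most 1 throughout $\Delta_p$.

Suppose that $K_{3-j}$ is not blind at a child $p'\in\{p0,p1\}$. Then some nonzero $g\in K_{3-j}$ has the form $g=(\xi-z)^e\tilde g$. Here $z\in\Delta_{p'}$, the integer $e$ is nonzero, and $\tilde g\in\mathbb K(\xi)$ has neither a zero nor a pole at $z$. By (6),

$$0=\frac{\partial g}{g}=-e\,\frac{\sum_l\omega_l\,\theta_lz}{\xi-z}+\frac{\partial\tilde g}{\tilde g}.$$

The last term has no pole at $z$, by the quotient rule and because no $\omega_l$ has one. Consequently $\sum_l\omega_l(z)\,\theta_lz=0$.

Write $z=\zeta_{p'}+\rho$, where $|\rho|<\varepsilon_i$. Using (5), we get

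$$|(\partial\zeta_{p'})(z)|=\Big|\sum_l\omega_l(z)\,\theta_l\rho\Big|<\varepsilon_i.$$

The element $\partial\zeta_{p'}=\sum_{l\in I_j,\,l\le i}\kappa_l(p')\,\omega_l\,\varepsilon_l$ belongs to $K_j$. By Lemma 4, its magnitude is less than $\varepsilon_i$ on all of $\Delta_p$.

If this happened for both children, then $\partial\zeta_{p0}-\partial\zeta_{p1}$ would have magnitude less than $\varepsilon_i$. But $\omega_i=1$, so this difference equals $(\kappa_i(p0)-\kappa_i(p1))\varepsilon_i$. By Lemma 1(a), its magnitude is exactly $\varepsilon_i$, a contradiction. □

**Proof of Theorem 3.** Choose $\sigma$ uniformly at random. We reveal its bits from left to right, in phases $0,1,\dots,m$.

Phase 0 precedes all computation. In this phase we put $j=2$. The field $K_2$ does not yet involve $\xi$, so it is blind at the empty string. Phase $\ell\ge1$ occurs when the $\ell$th word crosses, and $j$ is then the sending side. In each phase, we reveal bits until $K_{3-j}$ is blind at the revealed prefix. The process stops altogether if all $n$ bits have been revealed.

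After a completed phase, both fields are blind at the revealed prefix. By Lemma 4, the run up to the next crossing word is then the same for all extensions of the prefix. After phase $m$, the same holds for the run up to the output. Thus the process depends only on the revealed bits, the remaining bits stay uniform, and $K_j$ is blind at the start of each phase.

Call a revealed bit a *trial* if its index lies in $I_j$ and is not exposed at that time. By Lemma 6, each trial ends its phase with conditional probability at least $1/2$. The expected number of trials is therefore at most $2(m+1)$. By Lemma 5, at most $m$ indices are ever exposed, and each index is revealed at most once.

The indices alternate between the sides. Hence a phase that reveals $t$ indices of $I_j$ reveals at most $2t+1$ bits in all. The total number $L$ of revealed bits thus satisfies

$$\mathbb E[L]\le2\big(2(m+1)+m\big)+(m+1)=7m+5.$$

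If $L\le n-3$, then all phases were completed, and the output is the same element of $F$ for at least eight equally likely extensions. By Lemma 1(c), it equals $T_\sigma$ for at most one of them. Lemma 3 and Markov's inequality give

$$\frac23\le\frac18+\frac{7m+5}{n-2}.$$

It follows that $m\ge(n-12)/14$, and so $R=m/6=\Omega(k)$. □

## APPENDIX B

**Proof of Lemma 2.** Put $Z=NP$, $X=NZ$, and $Y=2PX$. Choose $a\in\mathcal S$ and integers $x\in[0,X)$, $b\in[0,Y)$, and $z\in(-Z,Z]$ independently and uniformly. Set $y=ax+b+z$. Since $N\le P$, these inputs lie in the stated ranges. The number of possible pairs $(x,y)$ is at most $X(PX+Y+2Z)\le2XY$.

Define $\chi$ on the integers to be $1$ on $(-Z,0]$, $-1$ on $(0,Z]$, and $0$ elsewhere. The correct answer is given by the sign $\chi(z)$. For a set $\mathcal R$ of pairs $(a,b)$ and a set $\mathcal C$ of possible pairs $(x,y)$, put

$$S=\sum_{(a,b)\in\mathcal R}\ \sum_{(x,y)\in\mathcal C}\chi(y-ax-b).$$

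The discrepancy of the rectangle $\mathcal R\times\mathcal C$ is $|S|/(2ZNXY)$.

Let $\psi(u)=\sum_z\chi(z)\chi(z+u)$. Then $\psi$ vanishes outside $(-2Z,2Z)$, and $\sum_u|\psi(u)|\le4Z^2$. The sum of $\chi$ over any residue class has absolute value at most 1, because the two intervals that define $\chi$ have equal length. Hence the sum of $\psi$ over any residue class has absolute value at most $2Z$.

Apply the Cauchy–Schwarz inequality over $\mathcal C$, and extend the resulting sum of squares to all $x\in[0,X)$ and all integers $y$. This gives

$$S^2\le2XY\sum_{a,b}\ \sum_{a',b'}\ \Big|\sum_{x=0}^{X-1}\psi\big((a-a')x+b-b'\big)\Big|.$$

Fix $(a,b)$. The terms with $a'=a$ contribute at most $4XZ^2$ in total.

For $a'\ne a$, the arguments of $\psi$ form an arithmetic progression. If neither endpoint lies in $(-2Z,2Z)$, the inner sum is zero or equals the sum of $\psi$ over a whole residue class. Its absolute value is then at most $2Z$. At most $8Z$ values of $b'$ put an endpoint in that interval, and each of them contributes at most $4Z^2$. Therefore

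$$S^2\le2XY\cdot NY\,\big(4XZ^2+2NZY+32NZ^3\big)=80NX^2Y^2Z^2.$$

Every rectangle thus has discrepancy at most $\sqrt{20/N}$.

Given a protocol with $c$ bits, fix its coin flips so that it succeeds with probability at least $2/3$ under our distribution. It partitions the inputs into at most $2^c$ rectangles, on each of which its answer is constant. Hence $1/3\le2^c\sqrt{20/N}$, and $c\ge\frac12\log_2N-4$. □
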